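\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Out}{\mathrm{O}}
\newcommand{\Oc}{{\mathrm{O}^{\mathsf{c}}}}

\begin{document}

\title{A short proof of the robustness of\\ Bayesian Student-$t$ linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gagnon and Hayashi identified the limit of the posterior distribution in Student-$t$ linear regression as outliers tend to infinity, for a class of priors containing the flat and Jeffreys priors. We prove their theorem by multiplying three elementary bounds and applying the dominated convergence theorem once. The argument is self-contained and removes one of the two original restrictions on the number of outliers; the other is sharp.
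\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ data points $(\bx_i, y_i)$, each made of a fixed vector of covariates $\bx_i \in \re^p$ and a response $y_i \in \re$. The responses are modelled as realizations of $Y_i = \bx_i^T\bb + \sigma\varepsilon_i$, with unknown coefficients $\bb \in \re^p$ and unknown scale $\sigma > 0$. The errors $\varepsilon_i$ are independent of each other and of $(\bb, \sigma)$, and their common density is the Student density
\[
 f(z) \propto (1 + z^2/\gamma)^{-(\gamma + 1)/2}, \quad z \in \re,
\]
with fixed degrees of freedom $\gamma \geq 1$. The prior density $\pi$ may be improper, but it is not almost everywhere zero. As in \citet{GH2023}, we suppose throughout that, for some constant $C$,
\begin{align}\label{eqn:prior}
 \pi(\bb, \sigma) \leq C\max(1, 1/\sigma), \quad \bb \in \re^p, \ \sigma > 0,
\end{align}
and that any $p$ of the vectors $\bx_i$ are linearly independent. The latter is the form in which those authors use their assumption of continuous covariates. They also take $\gamma$ to be an integer and include an intercept, but we need neither.

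Student errors have long served as a protection against outliers \citep{West1984}. The main theorem of \citet[Theorem 1]{GH2023} says what this protection amounts to: as the outliers tend to infinity, the posterior distribution has a limit, in which each of them survives only through a factor $\sigma^\gamma$. That theorem is our subject; the separate large-sample analysis of efficiency in the same paper is not revisited. The original proof takes several pages and relies on estimates from \citet{GDB2020}. Shorter proofs of related results have since been given by \citet{Hamura2023} and \citet{Gagnon2025}, but both require a proper prior. To our knowledge, no short proof has covered the class \eqref{eqn:prior}.

In Section~\ref{sec:proper}, we discuss the existence of the posterior distribution. In Section~\ref{sec:robustness}, we state the robustness theorem, under weaker assumptions than the original ones, and compare our argument with earlier proofs. Properness and robustness both follow from one inequality, which bounds the suitably scaled posterior kernel by an integrable function free of the outlying responses. All proofs are in Appendix~\ref{sec:proofs}; they use no result from the papers cited.

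\section{Properness}\label{sec:proper}

We denote the residual and the likelihood term of the $i$-th data point by
\[
 r_i := y_i - \bx_i^T\bb, \qquad L_i := (1/\sigma) f(r_i/\sigma).
\]
Both are functions of the parameters. Integrals written without a domain are taken over $\re^p \times (0, \infty)$ with respect to $\d\bb \, \d\sigma$. With $\by := (y_1, \ldots, y_n)^T$, the marginal density and, when the latter is finite, the posterior density are
\[
 m(\by) := \int \pi(\bb, \sigma) \prod_{i = 1}^n L_i, \qquad
 \pi(\bb, \sigma \mid \by) := \frac{\pi(\bb, \sigma)}{m(\by)} \prod_{i = 1}^n L_i.
\]

We call a set of data points \emph{non-degenerate} if no $\bb$ makes $p + 1$ of their residuals vanish. This excludes only a finite union of proper linear subspaces of response vectors, so it holds with probability 1 under the model.

\begin{Proposition}\label{prop:proper}
If $n > p + 1$ and the data points are non-degenerate, then $m(\by) < \infty$.
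\end{Proposition}

A condition on the responses is left implicit in the properness statements of \citet{GH2023}, but one is needed. For instance, if $\by = \mathbf{0}$ and $\pi \propto 1$, the substitution $\bb = \sigma\mathbf{v}$ shows that $m(\by)$ is a positive multiple of $\int_0^\infty \sigma^{p - n} \, \d\sigma = \infty$. See \citet{FS1999} on this phenomenon. The robustness theorem below does not assume non-degeneracy.

\section{Robustness}\label{sec:robustness}

Let $\Out \subset \{1, \ldots, n\}$ index the outliers and $\Oc$ the non-outliers, and let $\ell := |\Out|$ and $k := |\Oc|$. The covariates and the responses $\by_\Oc := (y_j)_{j \in \Oc}$ are fixed. For $i \in \Out$, the response $y_i$ depends on a parameter $\omega$, and $|y_i| \to \infty$ as $\omega \to \infty$. The paths $y_i = a_i + b_i\omega$, $b_i \neq 0$, of \citet{GH2023} are a special case. Since $f(z)$ is asymptotic to a multiple of $|z|^{-(\gamma + 1)}$ and $r_i/y_i \to 1$, we have, at each $(\bb, \sigma)$,
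\begin{align}\label{eqn:limit}
 L_i / f(y_i) \to \sigma^\gamma, \quad i \in \Out.
\end{align}
The candidate for the limiting posterior density is therefore
\[
 \pi(\bb, \sigma \mid \by_\Oc) := \frac{\pi(\bb, \sigma) \, \sigma^{\ell\gamma}}{m(\by_\Oc)} \prod_{j \in \Oc} L_j,
 \qquad \text{where} \quad
 m(\by_\Oc) := \int \pi(\bb, \sigma) \, \sigma^{\ell\gamma} \prod_{j \in \Oc} L_j.
\]

Passing from a limit like \eqref{eqn:limit} to that of the normalizing constant is the central task in the theory of conflict resolution, surveyed by \citet{OP2012}. It was carried out for a location parameter by \citet{OHagan1979}, for location and scale by \citet{AO2011}, and for regression with log-regularly varying errors by \citet{GDB2020}, whose technique \citet{GH2023} adapted to the Student model. Among later works, \citet{Hamura2023} streamlines that technique for a particular log-Pareto error density and proper priors. \citet{Gagnon2025} covers a wide class of errors, including the Student, and simplifies the proof by exploiting normal or sub-exponential prior tails for the coefficients. For such priors, he needs only $k > \ell\gamma$ in the Student case. \citet{AS2026} treat multivariate responses, also with a proper, light-tailed prior on the coefficients. None of these three results applies to $\pi \propto 1$ or $\pi \propto 1/\sigma$.

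We first record conditions under which the candidate limit exists.

\begin{Proposition}\label{prop:limiting}
If $k > \ell\gamma + p + 1$ and the non-outliers are non-degenerate, then $m(\by_\Oc) < \infty$, and $m(\by) < \infty$ whatever the values of the outlying responses.
\end{Proposition}

The robustness result is the following.

\begin{Theorem}\label{thm:main}
Suppose that $k > \ell\gamma + p + 1$, and let $\omega \to \infty$. Then
\begin{description}
 \item[(a)] $m(\by) / \prod_{i \in \Out} f(y_i) \to m(\by_\Oc)$.
\end{description}
Whenever the limiting posterior distribution is defined, that is, whenever $m(\by_\Oc) < \infty$, we also have $m(\by) < \infty$ for all large $\omega$, and
\begin{description}
 \item[(b)] $\pi(\bb, \sigma \mid \by) \to \pi(\bb, \sigma \mid \by_\Oc)$ at every $(\bb, \sigma)$;
 \item[(c)] $\pi(\, \cdot \,, \cdot \mid \by) \to \pi(\, \cdot \,, \cdot \mid \by_\Oc)$ in total variation, and hence in distribution.
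\end{description}
\end{Theorem}

\citet{GH2023} assume that $k \geq \max\{n/2 + p - 1/2, \ \ell\gamma + p + 2\}$. Theorem~\ref{thm:main} thus contains theirs and shows that the first term in the maximum can be dropped. With $\gamma = 1$, $n = 50$ and $p = 20$, for example, the number of outliers covered rises from 5 to 14.

We now explain where the simplification comes from. The original proof compares residuals with $\omega$. It must therefore track which data points lie near the regression hyperplane, and does so by dividing $\re^p$ into cells that move with $\omega$, once for $\sigma \geq 1$ and again for $\sigma < 1$. It then uses two dominated-convergence arguments, as well as an imported bound on a marginal density to show that a remainder vanishes. We compare residuals with the size of the parameter instead. Let
\begin{align}\label{eqn:Rt}
 R := 1 + \sigma + \|\bb\|, \qquad t := R/\sigma \geq 1.
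\end{align}
Up to constants, the prior is at most $t$, each ratio $L_i/f(y_i)$ is at most $R^\gamma t$ \emph{wherever $y_i$ is}, and, for non-degenerate data, all but $p$ of the non-outlying terms $L_j$ are at most $R^{-1}t^{-\gamma}$. In the product, $t$ has a negative exponent and can be discarded. What is left is integrable and does not involve $\omega$.

Several ingredients are borrowed. Offsetting outliers with non-outliers, while reserving $p$ of the latter to integrate out $\bb$, is the strategy of \citet{GDB2020} and \citet{GH2023}. The fact that few non-outlying residuals can be small relative to $\|\bb\|$ is a variant of a lemma of \citet{HIS2022}; see also Lemmas 4.1 and 4.2 in \citet{Hamura2023}, where non-degeneracy appears explicitly. Our bound for an outlier is a scaled form of Peetre's inequality. The contribution here is to express all the bounds through $R$ and $t$, so that they combine into a single dominating function.

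We finish with two by-products: moments converge, and the condition on $k$ cannot be weakened within the class \eqref{eqn:prior}.

\begin{Proposition}\label{prop:complements}
\leavevmode
\begin{description}
 \item[(a)] Let $M \geq 0$. If $k > \ell\gamma + p + 1 + M$ and the non-outliers are non-degenerate, then the posterior moments of $(\bb, \sigma)$ of order at most $M$ converge to those of $\pi(\, \cdot \,, \cdot \mid \by_\Oc)$.
 \item[(b)] If $k \leq \ell\gamma + p + 1$ and $\pi \propto 1$, then $m(\by_\Oc) = \infty$ and the posterior density, when defined, tends to $0$ at every $(\bb, \sigma)$.
\end{description}
\end{Proposition}

\appendix

\section{Proofs}\label{sec:proofs}

We write $u \lesssim v$ if $u \leq cv$ for a constant $c$ that depends neither on $(\bb, \sigma)$ nor on the outlying responses, and $u \asymp v$ if $u \lesssim v \lesssim u$. Because $f(z) \asymp (1 + |z|)^{-(\gamma + 1)}$,
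\begin{align}\label{eqn:size}
 L_i \asymp \frac{\sigma^\gamma}{(\sigma + |r_i|)^{\gamma + 1}}, \qquad
 \frac{L_i}{f(y_i)} \asymp \sigma^\gamma \left(\frac{1 + |y_i|}{\sigma + |r_i|}\right)^{\gamma + 1}.
\end{align}
Define
\[
 h_\by := \pi(\bb, \sigma) \prod_{i \in \Out} \frac{L_i}{f(y_i)} \prod_{j \in \Oc} L_j, \qquad
 h_\infty := \pi(\bb, \sigma) \, \sigma^{\ell\gamma} \prod_{j \in \Oc} L_j.
\]
Their integrals are $m(\by)/\prod_{i \in \Out} f(y_i)$ and $m(\by_\Oc)$, both positive, and $h_\by \to h_\infty$ pointwise by \eqref{eqn:limit}. The following lemma supplies the dominating function.

\begin{Lemma}\label{lemma:bound}
Suppose that $\lambda := k - p - \ell\gamma > 1$. There are an integrable function $H$ and a constant $B \geq 0$, neither depending on the outlying responses, such that $h_\by \lesssim H$ whenever $\|\bb\| \geq B$. If the non-outliers are non-degenerate, we can take $B = 0$.
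\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:bound}]
Let $R$ and $t$ be as in \eqref{eqn:Rt}.

\textbf{Prior.} Since $t \geq \max(1, 1/\sigma)$, assumption \eqref{eqn:prior} gives $\pi(\bb, \sigma) \lesssim t$.

\textbf{Outliers.} We have
$1 + |y_i| \leq 1 + \|\bx_i\| \, \|\bb\| + |r_i| \lesssim R + |r_i| \leq t(\sigma + |r_i|)$. Hence, by \eqref{eqn:size},
\begin{align}\label{eqn:outlier}
 L_i/f(y_i) \lesssim \sigma^\gamma t^{\gamma + 1} = R^\gamma t, \quad i \in \Out.
\end{align}

\textbf{Non-outliers.} Let $J \subset \Oc$ have $p + 1$ elements. The vectors $\bx_j$, $j \in J$, span $\re^p$, so $\bb \mapsto \max_{j \in J} |\bx_j^T\bb|$ is a norm. By the equivalence of norms, the continuous function
\[
 \bb \mapsto \max_{j \in J} |y_j - \bx_j^T\bb| \, / \, (1 + \|\bb\|)
\]
is bounded away from $0$ outside some ball. In the non-degenerate case it never vanishes, so by compactness it is bounded away from $0$ on all of $\re^p$. There are finitely many sets $J$. We can thus choose $\delta \in (0, 1]$ and $B \geq 0$, with $B = 0$ in the non-degenerate case, such that if $\|\bb\| \geq B$, at most $p$ non-outliers have $|r_j| < \delta(1 + \|\bb\|)$. For such a $\bb$, let $S \subset \Oc$ be a set of exactly $p$ indices containing these exceptions. The other non-outliers satisfy $\sigma + |r_j| \geq \delta R$. Hence, by \eqref{eqn:size},
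\begin{align}\label{eqn:nonoutlier}
 L_j \lesssim \sigma^\gamma R^{-(\gamma + 1)} = R^{-1}t^{-\gamma}, \quad j \in \Oc \setminus S.
\end{align}

Multiplying the three bounds, we obtain, for $\|\bb\| \geq B$,
\begin{align}\label{eqn:product}
 h_\by \lesssim t \, (R^\gamma t)^\ell \, (R^{-1}t^{-\gamma})^{k - p} \prod_{j \in S} L_j
 = t^{\ell + 1 - \gamma(k - p)} R^{-\lambda} \prod_{j \in S} L_j
 \leq R^{-\lambda} \prod_{j \in S} L_j.
\end{align}
The last step uses $t \geq 1$ and $\gamma(k - p) \geq k - p > \ell\gamma + 1 \geq \ell + 1$. Since $R \geq 1 + \sigma$, we may take
\[
 H := (1 + \sigma)^{-\lambda} \sum_{S \subset \Oc, \, |S| = p} \ \prod_{j \in S} L_j.
\]
Indeed, let $\mathbf{X}_S$ be the invertible matrix with rows $\bx_j^T$, $j \in S$. For each $\sigma$, the substitution $u_j = r_j/\sigma$, $j \in S$, gives $\int_{\re^p} \prod_{j \in S} L_j \, \d\bb = |\det \mathbf{X}_S|^{-1}$. Therefore $\int H = (\lambda - 1)^{-1} \sum_S |\det \mathbf{X}_S|^{-1} < \infty$.
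\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:proper} and~\ref{prop:limiting}]
Under the assumptions of Proposition~\ref{prop:limiting}, Lemma~\ref{lemma:bound} gives $h_\by \lesssim H$ everywhere and, in the limit, $h_\infty \lesssim H$. Both functions are thus integrable. Proposition~\ref{prop:proper} is the case $\Out = \varnothing$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\int h_\infty = \infty$, only Result (a) is asserted, and it follows from Fatou's lemma. Suppose that $\int h_\infty < \infty$.

Lemma~\ref{lemma:bound} leaves out the set $\{\|\bb\| < B\}$, which is empty in the non-degenerate case. Take $\omega$ so large that $|y_i| \geq 1 + 2B\|\bx_i\|$ for all $i \in \Out$. On that set we then have $1 + |y_i| \leq 2|r_i|$, so $L_i/f(y_i) \lesssim \sigma^\gamma$ by \eqref{eqn:size}, and $h_\by \lesssim h_\infty$. Consequently $h_\by \lesssim H + h_\infty$ everywhere, and the dominated convergence theorem yields
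\[
 \int |h_\by - h_\infty| \to 0.
\]
In particular, $\int h_\by \to \int h_\infty \in (0, \infty)$, which is Result (a) and shows that $m(\by)$ is eventually finite. The posterior density $h_\by / \int h_\by$ then converges to $h_\infty / \int h_\infty$ both pointwise and in $L^1$. These are Results (b) and (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complements}]
For Result (a), a monomial in $(\bb, \sigma)$ of degree at most $M$ is bounded in absolute value by $R^M$. By \eqref{eqn:product}, which here holds everywhere, $R^M h_\by \lesssim (1 + \sigma)^{M - \lambda} \sum_S \prod_{j \in S} L_j$. This is integrable because $\lambda - M > 1$, and dominated convergence applies again.

For Result (b), consider the set where $\sigma \geq 1$ and $\|\bb\| \leq \sigma$. On it, $|r_j|/\sigma$ is bounded for $j \in \Oc$, so $h_\infty \asymp \sigma^{\ell\gamma - k}$. Hence $\int h_\infty$ is at least a positive multiple of $\int_1^\infty \sigma^{p + \ell\gamma - k} \, \d\sigma = \infty$. By Fatou's lemma, $\int h_\by \to \infty$, and so $h_\by / \int h_\by \to 0$ pointwise.
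\end{proof}

\end{document}
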